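# Average performance of greedy approximation in a dictionary: the price of never deleting an atom

Claude

*Autonomous unpublished manuscript*

***Abstract*—Malgouyres and Nikolova estimated the probability that uniformly distributed data have a $K$-sparse approximation in a dictionary, and asked how much greedy algorithms lose. We determine, to first order and over all dictionaries, the loss caused by keeping atoms while the tolerance decreases.**

**Take Euclidean norms, $nN$ atoms in $\mathbb R^N$ and tolerances $n^{-\alpha}$, with $\alpha$ in a bounded interval $[0,\bar\alpha]$ and $N,n\to\infty$. Up to $o(N)$ terms, a continuous nondecreasing sparsity profile $\kappa(\alpha)N$ can be followed with $\delta N$ deletions of atoms if and only if, for every $\alpha$,**
$$\kappa(\alpha)\ge\frac{\alpha}{1+\alpha}\qquad\text{and}\qquad\int_0^\alpha(1-\kappa)\le\kappa(\alpha)+\delta .$$
**When these conditions hold, one explicit dictionary works for all data. Otherwise every dictionary fails, except with exponentially small probability. Over a long enough range of tolerances, never deleting an atom costs the sharp factor $1.2758\ldots$ in sparsity. We also find all error exponents of nested supports in fixed dimension, for arbitrary norms.**

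**For one tolerance known in advance, the gap disappears. With $K/N$ bounded below, Orthogonal Matching Pursuit reaches the tolerance for most data within $K+1$ iterations, in a designed dictionary whose size is optimal for $K$-sparse approximation up to a polylogarithmic factor.**

***Index Terms*—sparsest approximation, average performance in approximation, greedy algorithms, successive refinement, Orthogonal Matching Pursuit.**

## I. Average performance along a path of tolerances

Let $A=\{a_1,\dots,a_M\}$ be a dictionary of rank $N$ in $\mathbb R^N$, and put $\mathcal A_J=\operatorname{span}\{a_j:j\in J\}$. The datum $d$ is uniform in the unit ball of a norm $f_d$, and errors are measured in a norm $\|.\|$. Both are the Euclidean norm $|.|$ unless stated otherwise. The sparsest approximation solves
$$(\mathcal P_d):\qquad\text{minimize }\#J\quad\text{subject to}\quad\operatorname{dist}(d,\mathcal A_J)\le\tau .$$

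The Average Performance in Approximation (APA) of [7], [8] is the probability that this minimum is at most $K$. It is shown there to be equivalent to $C_K\tau^{N-K}$ as $\tau\to0$. Section III-D of [7] asks for the gap between $(\mathcal P_d)$ and its heuristics, and leaves greedy algorithms open. We ask how small this gap can be made when the dictionary is also free.

A *path* for $d$ is a family of supports $J(\tau)$, with $\tau$ in an interval, such that $\operatorname{dist}(d,\mathcal A_{J(\tau)})\le\tau$. Its number of *deletions* is
$$\sup_{\tau_1>\dots>\tau_p}\ \sum_{i<p}\#\big(J(\tau_i)\setminus J(\tau_{i+1})\big).$$
A path without deletions is *nested*. An algorithm that only adds atoms, and uses $\tau$ only to decide when to stop, produces a nested path. Forward–backward homotopy methods such as [14] also delete atoms.

The main nested example is Orthogonal Matching Pursuit (OMP). It repeatedly selects an atom maximizing $|\langle r,a\rangle|$, where $r$ is the component of $d$ orthogonal to the atoms already selected. Ties may be broken arbitrarily.

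## II. Main results

### A. Statements

Fix $\bar\alpha>0$, $\delta\ge0$ and a continuous nondecreasing function $\kappa:[0,\bar\alpha]\to[0,1]$. We call $(\kappa,\delta)$ *admissible* if, for all $\alpha\in[0,\bar\alpha]$,
$$\alpha\big(1-\kappa(\alpha)\big)\le\kappa(\alpha)\qquad\text{and}\qquad\int_0^\alpha\big(1-\kappa(\beta)\big)\,d\beta\le\kappa(\alpha)+\delta.\tag{1}$$
Given $n>1$, a path on $[n^{-\bar\alpha},1]$ *follows $(\kappa,\delta)$ within $\varepsilon$* if it has at most $(\delta+\varepsilon)N$ deletions and
$$\#J(n^{-\alpha})\le(\kappa(\alpha)+\varepsilon)N\qquad\text{for all }\alpha\in[0,\bar\alpha].$$

**Theorem 1.**

*(a) Suppose that $(\kappa,\delta)$ is admissible, and let $\varepsilon>0$. There is $n_0$ such that, for all $N,n\ge n_0$, some dictionary with at most $nN$ atoms gives every $d$ in the unit ball a path following $(\kappa,\delta)$ within $\varepsilon$. If $\delta=0$, this path is nested.*

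*(b) Suppose that $(\kappa,\delta)$ is not admissible. There are $\varepsilon>0$ and $n_0$ such that, for all $N$, all $n\ge n_0$ and every dictionary with at most $nN$ atoms, the data having a path that follows $(\kappa,\delta)$ within $\varepsilon$ lie in a set of probability at most $n^{-\varepsilon N}$.*

No relation between $N$ and $n$ is required. In fixed dimension, nested supports are described by a polytope.

**Theorem 2.** *Fix $N\ge2$, any two norms $f_d$ and $\|.\|$, and $0\le\alpha_1\le\dots\le\alpha_{N-1}$. Consider the conditions*
$$\sum_{k=1}^{N-1}\min(\alpha_k,\alpha_K)\le K,\qquad K=1,\dots,N-1.\tag{2}$$
*If (2) holds, there are dictionaries with at most $M$ atoms in which every datum has supports $J_1\subset\dots\subset J_{N-1}$ with*
$$\#J_k\le k,\qquad\operatorname{dist}(d,\mathcal A_{J_k})\le M^{-\alpha_k+o(1)}\quad(M\to\infty),$$
*uniformly in $d$. If (2) fails, the probability that such supports exist tends to $0$ for every choice of dictionaries.*

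Put $\kappa_0(\alpha)=\alpha/(1+\alpha)$. To first order, $\kappa_0N$ is the sparsity achieved by $(\mathcal P_d)$ in the best dictionary. This follows from Theorem 1(a) with $\delta$ large, and from Proposition 1 below with $p=1$. A nested path cannot follow $\kappa_0$, and there are three ways to make up the difference.

**Corollary 1.**

*(i) More selected atoms. Let $\psi(\alpha)=\frac{\ln(1+\alpha)}{\alpha}-\frac1{1+\alpha}$, which is maximal at $\alpha_*\approx2.16$. If $\bar\alpha\ge\alpha_*$, then $(\min(1,c\kappa_0),0)$ is admissible if and only if*
$$c\ge c_*=\frac1{1-\psi(\alpha_*)}=1.2758\ldots$$

*(ii) Deletions. The pair $(\kappa_0,\delta)$ is admissible if and only if*
$$\delta\ge\ln(1+\bar\alpha)-\frac{\bar\alpha}{1+\bar\alpha}.$$

*(iii) A larger dictionary. Fix $N$. With $M$ atoms, best $K$-term approximation can reach the errors $M^{-K/(N-K)+o(1)}$ for all $K<N$ at once. Nested supports can reach these errors with $M^\lambda$ atoms if and only if*
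$$\lambda\ge\frac1{N-1}\sum_{k=1}^{N-1}\frac{k}{N-k}=\ln N+O(1).$$

*Proof.* (i) When $\delta=0$, the second inequality in (1) implies the first. As long as $c\kappa_0(\alpha)\le1$, it is equivalent to $1/c\le1-\psi(\alpha)$. Afterwards both its sides are constant. Hence $c\ge c_*$ suffices.

The equation $\psi'(\alpha_*)=0$ gives $\psi(\alpha_*)=\alpha_*/(1+\alpha_*)^2<1-\kappa_0(\alpha_*)$. Thus $c_*\kappa_0(\alpha_*)<1$, and every $c<c_*$ violates (1) at $\alpha_*$.

(ii) We have $\int_0^\alpha(1-\kappa_0)=\ln(1+\alpha)$, and $\ln(1+\alpha)-\kappa_0(\alpha)$ is increasing.

(iii) For each $K$, the exponents equal to $0$ for $k<K$ and to $K/(N-K)$ for $k\ge K$ satisfy (2). The union of the corresponding $N-1$ dictionaries proves the first claim. For $\alpha_k=k/(\lambda(N-k))$, condition (2) reads
$$\lambda\ge1+\frac1K\sum_{k=0}^{K-1}\frac k{N-k}.$$
The right side increases with $K$, and $K=N-1$ gives the stated value. ∎

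### B. The lower bounds

The analysis in [7] measures a cylinder around one subspace. We need to measure an intersection of cylinders of different thicknesses.

**Proposition 1.** *Let $M\le nN$. Take integers $U\ge0$ and $0\le K_1\le\dots\le K_p\le K_{p+1}=N$, and tolerances $\tau_i>0$. The probability that there exist $J_1,\dots,J_p$ with*
$$\#J_i\le K_i,\qquad\#(J_1\cup\dots\cup J_p)\le U,\qquad\operatorname{dist}(d,\mathcal A_{J_i})\le\tau_i$$
*is at most*
$$e^N2^{pU}(p+1)^{N/2}\;n^U\prod_{i=1}^p\tau_i^{K_{i+1}-K_i}.\tag{3}$$

*Proof.* Fix the supports. The corresponding data satisfy $\Phi(d)\le p+1$, where
$$\Phi(d)=|d|^2+\sum_i\tau_i^{-2}\operatorname{dist}(d,\mathcal A_{J_i})^2 .$$
All eigenvalues of this quadratic form are at least $1$. By the min–max principle, its $k$-th smallest eigenvalue is at least $\tau_i^{-2}$ whenever $k>K_i$. The volume of the ellipsoid $\{\Phi\le p+1\}$, divided by that of the unit ball, is therefore at most $(p+1)^{N/2}\prod_i\tau_i^{K_{i+1}-K_i}$.

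To count the supports, choose a set of size $U'=\min(U,M)$ containing them. There are at most $(nN)^{U'}/U'!\le e^Nn^U$ choices. Then choose $p$ subsets of it, in at most $2^{pU}$ ways. ∎

For $\tau_i=n^{-\alpha_i}$ and $\alpha_0=0$, summation by parts shows that the exponent of $n$ in (3) is
$$U-\sum_{i=1}^p(\alpha_i-\alpha_{i-1})(N-K_i).\tag{4}$$

*Proof of Theorem 1(b).* Suppose that the second inequality in (1) fails at $\alpha$. Choose $p$ and $\gamma>0$ such that, with $\alpha_i=i\alpha/p$,
$$\frac\alpha p\sum_{i=1}^p\big(1-\kappa(\alpha_i)\big)\ge\kappa(\alpha)+\delta+\gamma .$$
Given a path following $(\kappa,\delta)$ within $\varepsilon$, put $J_i=J(n^{-\alpha_i})$. Every element of $\bigcup_iJ_i$ belongs to $J_p$ or has been deleted. Proposition 1 therefore applies with
$$K_i=\min\big(N,\lfloor(\kappa(\alpha_i)+\varepsilon)N\rfloor\big),\qquad U=\lfloor(\kappa(\alpha)+\delta+2\varepsilon)N\rfloor .$$
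The exponent (4) is at most $(-\gamma+(2+\alpha)\varepsilon)N$. The other factors in (3) are at most $C^N$, with $C$ independent of $n$ and $N$. Take $\varepsilon=\gamma/(4+\alpha)$ and $n$ large.

If the first inequality in (1) fails, the same argument works with $p=1$ and $U=K_1$. ∎

*Proof of necessity in Theorem 2.* Since $N$ is fixed, changing the norms changes the probability bound only by a constant factor. Apply Proposition 1 with $p=U=K$ and $K_i=i$. The bound is $M^{K-\sum_k\min(\alpha_k,\alpha_K)+o(1)}$. ∎

### C. The constructions

Our atoms have the form $e_k+w$, where $(e_k)$ is the canonical basis. The coefficient of such an atom cancels coordinate $k$. The choice of $w$ then removes some digits of other coordinates. Normalizing the atoms would not change any span.

Fix integers $Q\ge2$ and $s,p\ge1$. The *task* $(j,i)$, of *level* $i$, consists in reducing the bound on coordinate $j$ from $Q^{1-i}$ to $Q^{-i}$. A *packet* is a set of at most $s$ tasks in which the levels of each coordinate $j$ involved form an integer interval $(i_j,i_j']$. Put
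$$\Gamma=(1+p\log_2Q)(5Q)^s .$$

**Lemma 1.** *For each packet there is a set $W$ of at most $\Gamma$ vectors, supported on the coordinates involved, with the following property. If $Q^{-p}\le|u|\le1$ and $|z_j|\le Q^{-i_j}$ on these coordinates, then some $w\in W$ satisfies $|z_j-uw_j|\le Q^{-i_j'}$ on all of them.*

*Proof.* Choose an integer $v\in[0,p\log_2Q]$ with $2^{-v-1}<|u|\le2^{-v}$. Round $z_j/u$ to the nearest multiple $w_j$ of $2^vQ^{-i_j'}$. This gives the required error. The integer multiplier has modulus at most $2Q^{i_j'-i_j}$. For each $v$, the number of possible vectors is thus at most $\prod_j5Q^{i_j'-i_j}\le(5Q)^s$. ∎

To *cancel* a residual coordinate $z_k\in[-1,1]$, we use the coefficient $u_k=z_k$ if $|z_k|\ge Q^{-p}$, and $u_k=Q^{-p}$ otherwise. The remainder has modulus at most $2Q^{-p}$, and Lemma 1 applies to $u_k$.

*Proof of sufficiency in Theorem 2.* By equivalence of norms, we may work with $d\in[-1,1]^N$ and the $\ell_\infty$ error. Put $L_k=\lfloor s\alpha_k\rfloor$ and $p=\max(1,L_{N-1})$. List the tasks $(j,i)$ with $2\le j\le N$ and $1\le i\le L_{j-1}$ by increasing level. Cut this list into consecutive packets of $s$ tasks, the last ones being possibly shorter or empty.

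By (2), the number of tasks of level at most $L_K$ is
$$\sum_k\min(L_k,L_K)\le sK.$$
These tasks lie in the first $K$ packets. In particular, packet $k$ involves only coordinates $j>k$.

At step $k$, cancel coordinate $k$ with an atom $e_k+w$ that executes packet $k$. After $K$ steps, the first $K$ coordinates have modulus at most $2Q^{-p}$, and the others at most $Q^{-L_K}$. Including the canonical basis, we need at most $N(1+\Gamma)$ atoms. We may therefore take $Q=M^{1/s-o(1)}$. Letting $s$ grow slowly with $M$ completes the proof. ∎

With deletions, an atom that removes digits of a coordinate can be replaced once that coordinate gets its own atom. The replacement must leave all other coefficients unchanged, since otherwise the later digits would have to be recomputed.

*Proof of Theorem 1(a).* The proof has five steps.

(i) *Reduction to a cube.* Fix a large $s$, and put $p=\lceil s\bar\alpha\rceil+2$. Let $Q$ be the largest integer with $1+p\Gamma\le n$, so that $Q=n^{1/s-o(1)}$. We may assume that $s$ divides $N$, at the cost of keeping fewer than $s$ canonical vectors in every support.

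At most $N/Q^2$ coordinates of $\sqrt N\,d/Q$ exceed $1$ in modulus. Keep their canonical vectors in every support too, and replace these coordinates by $0$. This gives $z^0\in[-1,1]^N$. An $\ell_\infty$ error $2Q^{-\ell}$ for $z^0$ yields a Euclidean error at most $2Q^{1-\ell}$ for $d$.

(ii) *Discretization.* Extend $\kappa$ as a constant beyond $\bar\alpha$. Then (1) holds on $[0,p/s]$ after adding $3/s$ to the right sides. Put $K_0=0$. For $1\le\ell\le p$, let $K_\ell$ be the least multiple of $s$ that is at least $N\min(1,\kappa(\ell/s)+3/s)$. We have
$$\frac{\ell(N-K_\ell)}s\le K_\ell,\qquad T_\ell:=\sum_{i=1}^{\ell}\frac{N-K_i}s\le K_\ell+\delta N.\tag{5}$$
If $K_\ell<N$, this follows from (1) and the monotonicity of $\kappa$. If $K_\ell=N$, the first inequality is trivial, and the second follows by induction from $T_\ell=T_{\ell-1}$.

Divide the coordinates into consecutive groups of size $s$. For each level $i\le p$ and each group contained in $(K_i,N]$, form the packet consisting of that group's tasks of level $i$. List the packets by increasing level. There are $T_\ell$ packets of level at most $\ell$.

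Let $H\in[0,N]$ be the least multiple of $s$ such that the groups in $[1,H]$ own at least $\delta N$ packets. If there is none, put $H=N$. These groups own at most $\delta N+p$ packets, and $H=0$ when $\delta=0$.

(iii) *The rounds.* After round $\ell$, the residual has the form
$$z=z^0-\sum_{k\le K_\ell}u_k(e_k+w_k).$$
We call the index $k$ a *slot*. A slot either holds a packet, or is free and has $w_k=0$. Round $\ell$ consists of three operations.

1. Release every packet whose group lies in $(K_{\ell-1},\min(K_\ell,H)]$. Its slot becomes free and keeps its coefficient $u_k$.
2. For $K_{\ell-1}<k\le K_\ell$, create a free slot, choosing $u_k$ to cancel the current coordinate $z_k$.
3. Give the free slots, in increasing order, the next unassigned packets of the list, as long as any remain. Choose each $w_k$ by Lemma 1.

(iv) *Correctness.* We show by induction that all packets of level at most $\ell$ have been assigned by the end of round $\ell$.

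Packets of groups in $[1,K_\ell]$ have level less than $\ell$, so they were assigned earlier. Operation 1 is thus well defined. Let $D_\ell$ be the total number of packets released so far. Unless the list is exhausted, $K_\ell+D_\ell$ packets have been assigned. If $K_\ell\le H$, then $T_\ell-D_\ell=\ell(N-K_\ell)/s$. If $K_\ell>H$, then $D_\ell\ge\delta N$. In both cases (5) gives $T_\ell\le K_\ell+D_\ell$, as required.

A coordinate $j>K_\ell$ has received its tasks in order, and none has been released. Hence each use of Lemma 1 is valid, and $|z_j|\le Q^{-\ell}$.

When slot $k$ is created, $|z_k|\le1$. Indeed, $z_k$ has been restored to $z_k^0$ if $k\le H$, and all its tasks remain in force if $k>H$. No packet involving coordinate $k$ is assigned or released afterwards, and $u_k$ never changes. So $|z_k|\le2Q^{-p}$ from then on. Altogether, $\|z\|_\infty\le2Q^{-\ell}$ after round $\ell$.

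(v) *Counting.* The assignment of packets to slots does not depend on $d$, and there are at most $pN$ packets. The dictionary therefore needs at most $N+pN\Gamma\le nN$ atoms. Each release causes at most one deletion. There are at most $\delta N+p$ releases, and none if $\delta=0$.

At tolerance $n^{-\alpha}$, use round $\ell=\lceil s\alpha\rceil+2$. For large $n$, the error is at most $2Q^{-1-s\alpha}\le n^{-\alpha}$, uniformly in $\alpha\le\bar\alpha$. The support has at most
$$N\big(\kappa(\alpha+3/s)+3/s+Q^{-2}\big)+2s$$
elements. Choose $s$ by uniform continuity of $\kappa$, and then $n_0$. ∎

## III. OMP at a prescribed tolerance

### A. Statement

The loss in Corollary 1 comes from following several tolerances. We now show that no such first-order loss holds at a single tolerance, even for OMP.

The benchmark is the known volume bound [1], [4], [10]. If $K$ atoms reach the tolerance $\tau$ with probability at least $1/2$, then
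$$M\ge\tfrac19\,K\sqrt{K/N}\;\tau^{-(N-K)/K}.\tag{6}$$
Indeed, there are at most $(eM/K)^K$ cylinders. The product of balls of dimensions $K$ and $N-K$, with radii $\sqrt{K/N}$ and $\sqrt{1-K/N}$, lies in the unit ball. So each cylinder has probability at most $(eN/K)^{K/2}\tau^{N-K}$.

**Theorem 3.** *Let $1\le K<N$, $\tau,\varepsilon\in(0,1)$ and $\Lambda=20N\ln(e/\tau)/(\varepsilon K)$. There is a dictionary of unit vectors with*
$$M\le K\,\Lambda^{CN/K}\,\tau^{-(N-K)/K}$$
*in which, with probability at least $1-\varepsilon$, OMP reaches a residual of norm at most $\tau|d|$ within $K+1$ iterations. If $K\ge17+\ln(1/\tau)$, then $K$ iterations suffice. The constant $C$ is absolute.*

For fixed $\varepsilon$ and $K/N$ bounded below, this exceeds (6) by a power of $\ln(e/\tau)$, uniformly in the dimension.

### B. Two lemmas

The first lemma makes the selection rule of OMP perform the rounding. Its atoms are not yet normalized.

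**Lemma 2.** *Let $q,h\ge1$ be integers, $b=h+1$, $R\ge\max(20,q+h)$ and $0<\rho\le R^{-8}$. Call $(y,x)\in\mathbb R^b\oplus\mathbb R^{q-1}$ regular if $|y|$ and all $|x_l|$ lie in $[1/R,R]$. There is a dictionary of at most $Cq^2b^3\ln(1/\rho)\rho^{-b}$ vectors of norm at most $1$ such that:*

*(a) on regular data, OMP leaves a residual of norm at most $R\rho^q$ after $q$ iterations;*

*(b) every vector $r$ satisfies $\|r\|_\infty\le5R^2\max_a|\langle r,a\rangle|$.*

*Proof.* (i) *The atoms.* Put $\beta=1+1/b$, $\nu=\rho/\beta^2$, $\eta=R^2\rho$ and $\mu=1/(5R^2)$. By [11], the unit ball of $\mathbb R^b$ is covered by at most $Cb^2(1+1/\nu)^b$ balls of radius $\nu$. Projecting their centers onto it gives a $\nu$-net $X$ of the unit ball with $\#X\le C'b^2\rho^{-b}$.

Let $I$ be the least integer with $\eta\beta^{-I}\le\rho^q$, so that $I\le1+2bq\ln(1/\rho)$. Set
$$W=\{0\}\cup\bigcup_{i=0}^I\eta\beta^{-i}X.$$
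Using a scale between $\zeta$ and $\beta\zeta$, we obtain
$$\operatorname{dist}(z,W)\le\rho\zeta/\beta\qquad\text{if }|z|\le\zeta\text{ and }\rho^q\le\zeta\le\eta.\tag{7}$$

The dictionary consists of the normalized nonzero elements of $X$, called *net atoms*, and the vectors
$$a_{l,w}=\mu\big((1-|w|^2/2)e_l+w\big),\qquad w\in W,$$
where $e_l$ runs over the canonical basis of $\mathbb R^{q-1}$. The size bound follows. For any $y\in\mathbb R^b$, some net atom has correlation at least $\sqrt{1-\nu^2}\,|y|\ge|y|/2$. Since the vectors $\mu e_l$ are also atoms, (b) holds.

(ii) *The first iteration.* The best net atom has correlation at least $1/(2R)$. Every $a_{l,w}$ has correlation at most $2\mu R<1/(2R)$. Thus a net atom is selected, and it reduces the $\mathbb R^b$ component to norm at most $\nu|y|\le R\rho$.

We prove by induction that the first $j\le q$ selections are one net atom and atoms $a_{l_i,w_i}$, $i<j$, with distinct $l_i$. We also prove that the residual has norm at most $R\rho^j$ on
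$$E_j=\mathbb R^b\oplus\operatorname{span}\{e_{l_i}:i<j\}.$$
Its other coordinates are still the $x_l$. The case $j=q$ gives (a).

(iii) *The next selection.* Let $j<q$, and let $y_j$ be the $\mathbb R^b$ component of the residual. Atoms in $E_j$ have correlation at most $R\rho$. For an unused index $l$, the atom $a_{l,0}$ has correlation at least $\mu/R>R\rho$. Hence OMP selects some $a_{l,w}$ with $l$ unused.

With $z=y_j/x_l$, its correlation is
$$\mu|x_l|\big(1+|z|^2/2-|w-z|^2/2\big).$$
The bracket is positive because $|z|,|w|\le\eta$. So $w$ is a nearest point of $W$ to $z$. Applying (7) with $\zeta=R\rho^j/|x_l|$ gives
$$|y_j-x_lw|\le(\rho/\beta)R\rho^j,\qquad|x_lw|\le2R\rho^j.$$

(iv) *The projection.* Write $\tilde w=w/(1-|w|^2/2)$. Then $|\tilde w|\le2\eta$ and $|\tilde w-w|\le\eta^2|w|$. The residual is orthogonal to $e_{l_i}+\tilde w_i$, so its coordinate $l_i$ is $-\langle\tilde w_i,y_j\rangle$.

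Modulo the selected atoms, including the new one, $e_{l_i}\equiv-\tilde w_i$ and $e_l\equiv-\tilde w$. The part of the residual in $E_{j+1}$ is therefore congruent to
$$y_j-x_l\tilde w+\sum_{i<j}\langle\tilde w_i,y_j\rangle\tilde w_i .$$
After projection, its norm is at most $(\rho/\beta+4q\eta^2)R\rho^j$. Since
$$4q\eta^2\le4qR^{-4}\rho\le\rho/(b+1)=\rho-\rho/\beta,$$
this is at most $R\rho^{j+1}$. ∎

The second lemma normalizes the atoms, at the cost of one dimension and one iteration.

**Lemma 3.** *Let $A'=-A'$ be a finite set of vectors of norm at most $1$ spanning $\mathbb R^{N-1}$. For $0<\xi<1$, consider the unit vectors*
$$\hat a=\big(\sqrt{1-\xi^2|a|^2},\ \xi a\big),\qquad a\in A'.$$
*For almost every $d=(d_0,d')$ and all sufficiently small $\xi$, the OMP residual after $j+1\ge2$ iterations is $(0,r_j')$, where the $r_j'$ are the residuals of a run of OMP on $d'$ in $A'$.*

*Proof.* By symmetry assume $d_0>0$. For almost every $d'$, the function $\langle d',\cdot\rangle$ has a unique maximizer $a_1$ on $A'$. Since $\langle d,\hat a\rangle=d_0+\xi\langle d',a\rangle+O(\xi^2)$, the first selection is $\hat a_1$. The resulting residual $r$ satisfies
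$$\langle r,\hat a\rangle=\langle r,\hat a-\hat a_1\rangle=\xi\langle d',a-a_1\rangle+O(\xi^2).$$
The second selection is thus the lift of $-a_1$. These two atoms span the same plane as $(1,0)$ and $(0,a_1)$. From then on, the residual has the form $(0,r')$, its correlations are exactly $\xi\langle r',a\rangle$, and selecting $\hat a$ adds $(0,a)$ to the span. ∎

### C. Proof of Theorem 3

(i) *Parameters.* Put $m=N-K$, $R=\Lambda^3$, $\rho_0=R^{-8}$ and
$$q_0=16+\left\lceil\frac{\ln(1/\tau)}{\ln(1/\rho_0)}\right\rceil,\qquad\tau_0=\rho_0^{q_0}.$$
Then $\tau\rho_0^{17}\le\tau_0\le\tau\rho_0^{16}$ and $q_0<17+\ln(1/\tau)$. We distinguish two cases.

- If $K\le q_0$, take $g=1$, $q=K$ and $h=m-1$. We may assume $m\ge2$, since otherwise an orthonormal basis works.
- If $K>q_0$, take $g=\lceil K/q_0\rceil$, $q=\lfloor K/g\rfloor-3$ and $h=\lceil m/g\rceil+1$. Here $q_0/2<K/g\le q_0$, so $q\ge q_0/4$.

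In both cases,
$$q\le q_0,\qquad g(q+h)\le N-1,\qquad q+h\le Nq_0/K\le\varepsilon\Lambda.$$
Place $g$ copies of the dictionary of Lemma 2, with $\rho=\tau_0^{1/q}\le\rho_0$, in orthogonal coordinate blocks of $\mathbb R^{N-1}$. Add canonical vectors for the remaining coordinates, symmetrize, and lift by Lemma 3.

(ii) *The good event.* OMP is homogeneous, so we may take $d$ standard Gaussian. A block is irregular with probability at most $q/R+(q+h)/R^2\le2\varepsilon\Lambda/R$.

Let $Z$ be the number of irregular blocks. By Markov's inequality, except with probability $\varepsilon/10$, we have $Z=0$ in the first case and $Z\le g/h$ in the second. Then $(g-Z)h$ is at least $m-1$ and $m$, respectively.

The Chernoff bound $\mathbb P(|d|\le v\sqrt N)\le(\sqrt e\,v)^N$ gives $|d|\ge\varepsilon\sqrt N/4$, except with probability $\varepsilon/2$. Finally, choose $\xi$ so that the conclusion of Lemma 3 fails with probability at most $\varepsilon/10$.

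(iii) *The number of iterations.* Consider OMP before lifting. Its selections within each block form a run of OMP in that block. Stop when the residual vanishes, or just before some regular block would receive its $(q+1)$-st selection.

Selected atoms are linearly independent, so at most $N-1-(g-Z)h$ iterations have occurred. This is at most $K$ in the first case and $K-1$ in the second.

At this time all correlations are at most $R\tau_0$, by Lemma 2(a). By Lemma 2(b), the residual has norm at most
$$5R^3\tau_0\sqrt N\le20R^3\tau_0|d|/\varepsilon\le\tau|d|.$$
Lifting adds one iteration. The condition $K\ge17+\ln(1/\tau)$ puts us in the second case.

(iv) *The size.* Lemma 2 gives $M\le K\Lambda^{O(1)}\tau_0^{-(h+1)/q}$. In the first case, $(h+1)/q=m/K$. In the second, $h+1\le m/g+3$ and $K/g\le q+4$, so
$$\frac{h+1}q\le\frac mK+\frac{4m/K+3}q\le\frac mK+\frac{16N}{Kq_0}.$$
Hence $\tau_0^{-(h+1)/q}\le\tau^{-m/K}\rho_0^{-33N/K}$. Since $\rho_0=\Lambda^{-24}$, the size bound follows. ∎

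## IV. Paths of tolerances and earlier work

### A. Reminder on bounds at one tolerance

Lower bounds valid for all dictionaries were obtained by Fletcher, Rangan, Goyal and Ramchandran [4], and by Akçakaya and Tarokh [1]. To first order they give the first inequality in (1). The second inequality is the additional constraint on paths.

Mulayoff and Michaeli [10] proved lower bounds of the form (6) and constructed block-diagonal dictionaries. Their size has exponent $\lceil N/K\rceil-1$ in $1/\tau$, which matches (6) only when $K$ divides $N$. We borrow the use of orthogonal blocks in Section III-C. In our blocks, many atoms act on the same coordinates. This gives fractional exponents and covers $K>N/2$.

### B. Successive refinement

The closest earlier result on nested supports that we know is due to Jeong and Kim [5]. They connect greedy approximation with the successive refinement of Equitz and Cover [3]. They show that it is asymptotically optimal for bounded $K$ and exponentially large dictionaries. Their regime corresponds to $\alpha\to0$, where the two conditions in (1) with $\delta=0$ agree to first order. Corollary 1 shows that this optimality fails when $K$ is proportional to $N$, and by how much.

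Measuring nested solutions by a competitive ratio is familiar from incremental optimization [9]. Listing digits by significance is the principle of embedded coding [13].

### C. The hypotheses on the dictionary

Comparisons of OMP with best $K$-term approximation are known under restricted isometry hypotheses [2], [6]. Average recovery results are known for incoherent dictionaries [12]. Our lower bounds need no such hypothesis and allow unlimited computation.

Our constructions, in contrast, are highly coherent, and the constant $C$ in Theorem 3 is large. They show what dictionary design can achieve in exact arithmetic.

## V. Conclusion

At large redundancy, the conditions (1) describe to first order which sparsity profiles can be followed with a given number of deletions. The same conditions govern typical data and the worst data. Over a long enough range of tolerances, nested methods lose the sharp factor $c_*=1.2758\ldots$, whereas at one prescribed tolerance OMP loses nothing to first order.

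The factor $c_*$ is a lower bound for OMP, but the nested method shown to attain it is the rounding procedure of Section II-C. We have not determined whether OMP itself attains it in some dictionary.
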